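\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dom}{\mathrm{dom}}

\begin{document}
\begin{frontmatter}

\title{Adaptive Robust Optimization with Nearly Adaptive Submodular Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In adaptive robust optimization, items with independent random states are picked one at a time to maximize the smallest of several expected rewards. For rewards that are $\epsilon$-nearly submodular on item--state pairs, Tang and Yuan showed that non-adaptive policies retain an $\epsilon^2/2$ fraction of the optimum. For $\epsilon=1$ they obtained the approximation ratio $\frac12(1-1/\ee)\zeta$, where $\zeta$ is a rounding loss. We weaken their hypothesis to adaptive submodularity and strengthen both conclusions. For this larger class, the fraction retained in the worst case is exactly $\epsilon^2/2$ under arbitrary constraints and exactly $\epsilon^2(1-1/\ee)$ under a matroid constraint. For adaptive submodular rewards we give an efficient non-adaptive policy with ratio arbitrarily close to $(1-1/\ee)\zeta$. For matroids this is the optimal ratio $1-1/\ee$. To our knowledge, even for one such reward, no constant adaptivity gap had been published, and the best published ratio for matroids was $1/2$, obtained by an adaptive policy.
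\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
When the state of an item is revealed only after it is picked, an optimal policy may be an exponentially large decision tree. It is therefore useful to know how much is lost by choosing all items in advance. Tang and Yuan \cite{TY} studied this question for the minimum of $m$ expected rewards, a problem they called adaptive robust optimization with nearly submodular structure (ARONSS). Their Theorem~1 shows that a non-adaptive policy retains an $\epsilon^2/2$ fraction of the adaptive optimum when the rewards are $\epsilon$-nearly submodular. Their Theorem~2 gives, for $\epsilon=1$, an algorithm with ratio $\frac12(1-1/\ee)\zeta$ against the adaptive optimum. Here $\zeta$ is a rounding loss, equal to $1$ for matroids.

Both results rest on the adaptivity gap of $2$ proved by Bradac, Singla and Zuzic \cite{BSZ}, which improved the bound $3$ of Gupta, Nagarajan and Singla \cite{GNS17}. That proof needs submodularity on all sets of item--state pairs, including sets that give one item two states. The gap of $\ee/(\ee-1)$ for matroids, due to Asadpour and Nazerzadeh \cite{AN}, also compares different states of one item, through monotonicity and submodularity on a lattice.

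The standard notion of diminishing returns in adaptive optimization, the \emph{adaptive submodularity} of Golovin and Krause \cite{GK}, imposes no such condition. Much less is known about it, even for one reward and independent states. The adaptive greedy policy has ratio $1/2$ for matroids and $1/(k+1)$ for $k$-systems \cite{GKmatroid}. Hellerstein, Kletenik and Lin \cite{HKL} considered the subclass of rewards that are monotone and submodular in every realization. For binary states they bounded the adaptivity gap by $1/\tau$, where $\tau$ is the least state probability. We know of no published constant bound for this subclass, even under a cardinality constraint.

We make three contributions. Each holds for any number of rewards that are $\epsilon$-nearly \emph{adaptive} submodular, a class that strictly contains the class of \cite{TY}.
\begin{itemize}
\item We determine the adaptivity gap. Non-adaptive policies retain a fraction $\epsilon^2/2$ under any downward-closed constraint and $\epsilon^2(1-1/\ee)$ under a matroid constraint. In the models of \cite{TY} and \cite{HKL}, the first fraction improves to $\epsilon^2/(2-\tau)$. All three bounds are tight. In particular, the bound $1/\tau$ of \cite{HKL} is replaced by the exact value $2-\tau$.
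\item Given the underlying adaptive submodular functions, we compute a non-adaptive policy with ratio arbitrarily close to $\epsilon^2(1-1/\ee)\zeta$. For $\epsilon=1$ this doubles the ratio of \cite{TY}. For matroids and independent states, it raises the ratio $1/2$ of \cite{GKmatroid} to the optimal $1-1/\ee$.
\item For $k$-systems we obtain a ratio arbitrarily close to $\epsilon^2/(k+1)$. Thus, with independent states, the guarantee of the adaptive greedy policy can be reached without observing any state.
\end{itemize}
For rewards that are submodular on all item--state pairs, the factor $2$ is that of \cite{BSZ}, and the matroid bounds can be derived from the methods of \cite{AN,CVZ10}. We do not claim these special cases as new.

Our main tool, inequality (\ref{eq:key}) below, bounds the value of any adaptive policy by non-adaptive marginal values at any fixed set. Its form and its top-down proof are modeled on the decision tree inequality of O'Donnell, Saks, Schramm and Servedio \cite{OSSS}. Induction over single nodes was used in \cite{BSZ}. Charging the loss at a node to that node's own marginal value appears in \cite{HKL}, for nodes whose subtrees are non-adaptive. Comparing a policy with independent sampling and then rounding follows \cite{AN}. De Azevedo and Hennebelle \cite{AH} recently took this last route for influence maximization on undirected graphs.

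\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Submodular Functions}
Let $E$ be a set of $n\ge1$ items. We write $S+e=S\cup\{e\}$, $S-e=S\setminus\{e\}$ and $G(e\mid S)=G(S+e)-G(S)$. A function $G:2^E\to\mathbb{R}_{\ge0}$ is monotone submodular if $G(e\mid S)\ge G(e\mid S')\ge0$ whenever $S\subseteq S'$ and $e\notin S'$. Its multilinear extension is $F(y)=\E\,G(R)$, where $R$ contains each $e$ independently with probability $y_e$. The partial derivatives are
\begin{equation}\label{eq:grad}
\partial_eF(y)=\E\,G(e\mid R-e).
\end{equation}

\subsection{Items and States}
Each item $e$ has a random state $Y_e$ in a finite set $O$. The states are independent, and the probabilities $p_e(o)=\Pr[Y_e=o]$ are known. Let $\tau$ be the least positive value of $p_e(o)$. Pairs $(e,o)$ with $p_e(o)=0$ are ignored throughout. A \emph{partial realization} is a set $\psi\subseteq E\times O$ with at most one pair for each item, and $\dom(\psi)$ is the set of its items. For $S\subseteq E$ put $Y_S=\{(e,Y_e):e\in S\}$.

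\subsection{$\epsilon$-nearly Adaptive Submodular Reward Functions}
Let $g$ be a non-negative function on partial realizations. For $e\notin\dom(\psi)$ define
\[
\Delta(e\mid\psi)=\sum_o p_e(o)\,g(\psi+(e,o))-g(\psi).
\]
We call $g$ \emph{adaptive submodular} if
\[
\Delta(e\mid\psi)\ge\Delta(e\mid\psi')\ge0
\qquad\text{whenever }\psi\subseteq\psi'\text{ and }e\notin\dom(\psi').
\]
For brevity, this term includes the adaptive monotonicity of \cite{GK}. A reward that also depends on unobserved states, as \cite{GK} allows, is covered by taking $g(\psi)$ to be its conditional expectation given $\psi$. We call $g$ \emph{monotone} if $g(\psi)\le g(\psi')$ whenever $\psi\subseteq\psi'$. This is not assumed unless stated.

The expected reward of a fixed set is $G(S)=\E\,g(Y_S)$. For $e\notin S$ we have $G(e\mid S)=\E\,\Delta(e\mid Y_S)$, so $G$ is monotone submodular when $g$ is adaptive submodular.

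The input contains rewards $\F=\{f_1,\dots,f_m\}$. We assume that each $f_i$ is \emph{$\epsilon$-nearly adaptive submodular}, where $\epsilon\in(0,1]$. This means that some adaptive submodular $g_i$ satisfies
\begin{equation}\label{eq:near}
\epsilon\,g_i(\psi)\le f_i(\psi)\le g_i(\psi)/\epsilon
\qquad\text{for every partial realization }\psi.
\end{equation}
The symbols $\Delta_i$, $G_i$ and $F_i$ refer to $g_i$.

In \cite{TY}, $f_i$ is monotone on $2^{E\times O}$, and $\epsilon h\le f_i\le h/\epsilon$ holds there for a submodular $h$. Such a reward satisfies (\ref{eq:near}) with a monotone $g_i$. Indeed, $g_i(X)=\min_{X'\supseteq X}h(X')$ is monotone. It is submodular, as one sees by taking the union and intersection of two minimizers, and hence it is adaptive submodular. Finally, $\epsilon g_i\le\epsilon h\le f_i$, and $f_i(X)\le f_i(X')\le h(X')/\epsilon$ for all $X'\supseteq X$. Two examples show that our class is larger.

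\paragraph{Example 1}
Take two items with uniform states in $[N]$. Let $g$ be $0$ on the empty set, $N+1$ if both items are present with equal states, and $1$ otherwise. Then $\Delta\equiv1$, so $g$ is adaptive submodular. If $\epsilon h\le g\le h/\epsilon$ for a non-negative submodular $h$, subadditivity gives $N+1\le2/\epsilon^2$. So the guarantee of \cite{TY} tends to zero with $N$, while ours applies with $\epsilon=1$.

\paragraph{Example 2}
Even a reward that is monotone and submodular in every realization may have no monotone submodular extension to $2^{E\times O}$ (compare \cite{SGB}). Take deterministic items $b_1,\dots,b_5$ and an item $u$ with uniform state in $[5]$. Write $u_j=(u,j)$. For a set $B$ of deterministic items, let $g(B)=0,3,5,6$ for $|B|=0,1,2,{\ge}3$, and let
\[
g(B+u_j)=\min\{6,\;3+|B|+2\cdot\mathbf 1[b_j\in B]\}.
\]
Both expressions are monotone submodular in $B$, and $g(B+u_j)-g(B)$ is non-negative and non-increasing in $B$. So $g$ is monotone submodular in every realization.

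Suppose $h$ is a monotone submodular extension. Say that $X$ spans $a$ if $h(a\mid X)=0$. Then $\{b_1,b_2\}$ spans $u_3,u_4,u_5$, and $\{b_1,b_5\}$ spans $u_3,u_4$. Also
\[
h(\{u_3,u_4\})\ge h(\{u_3,b_3\})-h(b_3\mid\{u_4\})=5=h(\{b_1,b_5,u_3,u_4\}),
\]
so $\{u_3,u_4\}$ spans $b_5$. Therefore $\{b_1,b_2,u_3,u_4,u_5,b_5\}$ has value $5$. This contradicts $h(\{u_5,b_5\})=6$.

\subsection{Adaptive Policies}
A \emph{decision tree} $T$ is either a leaf, which picks nothing, or a root item $e$ together with a subtree $T_o$ for each state $o$. The item $e$ does not occur in these subtrees. A \emph{policy} $\pi$ is a random decision tree, drawn independently of the states. Let $E(\pi,Y)$ be the set it picks when the states are $Y$, and define
\[
\U(\pi,f)=\E\,f(Y_{E(\pi,Y)}),\qquad
\U(\pi,\F)=\min_{i\in[m]}\U(\pi,f_i),\qquad
x^\pi_e=\Pr[e\in E(\pi,Y)].
\]
A policy is \emph{non-adaptive} if it picks a random set that is independent of the states.

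Let $\I\subseteq2^E$ be downward-closed. After deleting unusable items, we may assume that it contains every singleton. A policy is \emph{feasible} if it always picks a member of $\I$. In that case $x^\pi$ lies in $P(\I)=\mathrm{conv}\{\mathbf 1_S:S\in\I\}$. We denote by $\pi^*$ a feasible policy maximizing $\U(\pi,\F)$.

We use the following property of swap rounding \cite{CVZ10}. If $\I$ is a matroid and $y\in P(\I)$, one can sample in polynomial time a set $S\in\I$ such that $\E\,G(S)\ge F(y)$ for every monotone submodular $G$. The procedure does not depend on $G$.

\section{Analysis of the Adaptivity Gap}\label{sec:gap}
Given a policy $\pi$, let $\sigma_\pi$ be the non-adaptive policy of \cite{GNS16,GNS17}, also used in \cite{TY}. It draws an independent copy $Y'$ of the states and picks $E(\pi,Y')$.

\begin{theorem}\label{thm:gap}
Let the rewards be $\epsilon$-nearly adaptive submodular, and let $\pi$ be a feasible policy.
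\begin{enumerate}
\item[(i)] $\U(\sigma_\pi,\F)\ge\frac{\epsilon^2}{2}\,\U(\pi,\F)$.
\item[(ii)] If every $g_i$ is monotone, then $\U(\sigma_\pi,\F)\ge\frac{\epsilon^2}{2-\tau}\,\U(\pi,\F)$.
\item[(iii)] If $\I$ is a matroid, swap rounding of $x^\pi$ gives a feasible non-adaptive policy $\sigma$ with $\U(\sigma,\F)\ge\epsilon^2(1-1/\ee)\,\U(\pi,\F)$.
\end{enumerate}
\end{theorem}

We first treat one adaptive submodular function $g$. For a tree $T$ and any set $Z\subseteq E$, feasible or not, define
\[
V(T,Z)=\E\,g(Y_{Z\cup E(T,Y)}).
\]
The set $Z$ may share items with $T$. A shared item has the same state in both roles, so $g$ is evaluated only on partial realizations. We have $V(T,\emptyset)=\U(T,g)$, and $V(T,Z)=G(Z)$ when $T$ is a leaf. The first lemma bounds the cost of replacing the observation at the root by a virtual draw.

\begin{lemma}\label{lem:step}
Let $g$ be adaptive submodular.
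\begin{enumerate}
\item[(a)] $V(T,Z)\le V(T,Z')$ for every tree $T$ and all $Z\subseteq Z'$.
\item[(b)] If $T$ has root $e$, then for every $Z\subseteq E$,
\[
V(T,Z)\le G(e\mid Z-e)+\sum_o p_e(o)\,V(T_o,Z-e).
\]
\item[(c)] Let $t=\tau$ if $g$ is monotone, and $t=0$ otherwise. If $T$ has root $e\notin Z$, then
\[
V(T,Z)\le(1-t)\,G(e\mid Z)+\sum_o p_e(o)\,V(T_o,Z+e).
\]
\end{enumerate}
\end{lemma}

\emph{Proof:} Fix a partial realization $\phi$ and a tree containing no item of $\dom(\phi)$. Let the tree pick $a_1,\dots,a_\ell$, where $\ell$ is random, and let $\chi_j$ be the set of the first $j$ item--state pairs it observes. The first $j-1$ observations determine whether there is a $j$th pick and which item it is. Given these observations, the state of that item still has its prior distribution. Hence
\begin{equation}\label{eq:tele}
\E\,g(\phi\cup\chi_\ell)=g(\phi)+\E\sum_{j=1}^{\ell}\Delta(a_j\mid\phi\cup\chi_{j-1}).
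\end{equation}

(a) Run $T$, then pick the remaining items of $Z$, and then the remaining items of $Z'$. In (\ref{eq:tele}) with $\phi=\emptyset$, the last stage contributes only non-negative terms.

(b) Let $W=Z-e$. For each state $o$ of $e$, put
\[
\Psi_o=Y_{W\cup E(T_o,Y)},\qquad
d_o=\E\big[g(\Psi_o+(e,o))-g(\Psi_o)\big].
\]
The item $e$ occurs in neither $W$ nor $T_o$, so $\Psi_o$ is independent of $Y_e$. Since $T$ always picks $e$, conditioning on $Y_e$ gives
\begin{equation}\label{eq:split}
V(T,Z)=\sum_o p_e(o)\big(V(T_o,W)+d_o\big).
\end{equation}

Now fix $o$ and condition on $Y_W=\psi$. In $T_o$, skip each node whose item lies in $W$ by following the branch that $\psi$ prescribes. The result is a tree on $E\setminus(W+e)$, and the conditioning does not affect the states of its items. In the notation above, $\Psi_o=\psi\cup\chi_\ell$.

Apply (\ref{eq:tele}) to this tree twice, with $\phi=\psi+(e,o)$ and with $\phi=\psi$. The sequence $(a_j,\chi_j)$ is the same in both applications. By adaptive submodularity, each term of the first sum is at most the corresponding term of the second. Subtracting gives
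\[
\E\big[g(\Psi_o+(e,o))-g(\Psi_o)\;\big|\;Y_W=\psi\big]\le g(\psi+(e,o))-g(\psi).
\]
Averaging over $\psi$ and $o$, we obtain
\begin{equation}\label{eq:d}
\sum_o p_e(o)\,d_o\le G(e\mid W).
\end{equation}
Together with (\ref{eq:split}), this proves (b).

(c) Here $W=Z$. We claim that $V(T_o,Z+e)\ge V(T_o,Z)+t\,d_o$. For $t=0$ this is (a). If $g$ is monotone, then
\[
V(T_o,Z+e)-V(T_o,Z)=\sum_{o'}p_e(o')\,\E\big[g(\Psi_o+(e,o'))-g(\Psi_o)\big].
\]
Every term is non-negative, and the term $o'=o$ is at least $\tau d_o$. This proves the claim. Substituting it into (\ref{eq:split}) and applying (\ref{eq:d}) gives (c). $\Box$

\medskip
We iterate Lemma~\ref{lem:step} in two ways: by adding each root to $Z$, and by keeping $Z$ fixed.

\begin{lemma}\label{lem:key}
Let $g$ be adaptive submodular, let $t$ be as in Lemma~\ref{lem:step}, and let $\pi$ be any policy. Then
\begin{align}
\U(\pi,g)&\le(2-t)\,\U(\sigma_\pi,g),\label{eq:two}\\
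\U(\pi,g)&\le G(Z)+\sum_{e\in E}x^\pi_e\,G(e\mid Z-e)&&\text{for all }Z\subseteq E,\label{eq:key}\\
\U(\pi,g)&\le F(y)+\langle x^\pi,\nabla F(y)\rangle&&\text{for all }y\in[0,1]^E.\label{eq:frac}
\end{align}
\end{lemma}

\emph{Proof:} By linearity we may assume that $\pi$ is a single tree $T$.

For (\ref{eq:two}), we show by induction on the depth that if no item of $Z$ occurs in $T$, then
\begin{equation}\label{eq:ind}
V(T,Z)\le(2-t)\,\E\,G(Z\cup E(T,Y))-(1-t)\,G(Z).
\end{equation}
A leaf gives equality. If $T$ has root $e$, then Lemma~\ref{lem:step}(c) and the induction hypothesis for $(T_o,Z+e)$ give
\begin{align*}
V(T,Z)\le{}&(1-t)\,G(e\mid Z)-(1-t)\,G(Z+e)\\
&+(2-t)\sum_o p_e(o)\,\E\,G\big((Z+e)\cup E(T_o,Y)\big).
\end{align*}
This equals the right side of (\ref{eq:ind}). Now take $Z=\emptyset$, and use $G(\emptyset)\ge0$ and $\U(\sigma_\pi,g)=\E\,G(E(T,Y))$.

For (\ref{eq:key}), fix any $Z$. By Lemma~\ref{lem:step}(b) and (a), every tree with root $e$ satisfies
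\[
V(T,Z)\le G(e\mid Z-e)+\sum_o p_e(o)\,V(T_o,Z).
\]
Induction on the depth yields
\[
V(T,Z)\le G(Z)+\E\sum_{e\in E(T,Y)}G(e\mid Z-e).
\]
Since $\U(T,g)=V(T,\emptyset)\le V(T,Z)$, this proves (\ref{eq:key}).

Finally, let $Z$ contain each $e$ independently with probability $y_e$. Averaging (\ref{eq:key}) and using (\ref{eq:grad}) gives (\ref{eq:frac}). $\Box$

\medskip
The terms with $e\in Z$ cannot be omitted from (\ref{eq:key}). In Example~2, picking $u$ and then $b_{Y_u}$ earns $6$. For $Z=\{u\}$, the right side without the term of $u$ is only $3+7/5$.

\medskip
\emph{Proof of Theorem~\ref{thm:gap}:} By (\ref{eq:near}), if $\U(\sigma,g_i)\ge\alpha\,\U(\pi,g_i)$ for every $i$, then
\[
\U(\sigma,f_i)\ge\epsilon\,\U(\sigma,g_i)\ge\epsilon\alpha\,\U(\pi,g_i)\ge\epsilon^2\alpha\,\U(\pi,f_i),
\]
and so $\U(\sigma,\F)\ge\epsilon^2\alpha\,\U(\pi,\F)$. Thus (i) and (ii) follow from (\ref{eq:two}).

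For (iii), let $\varphi(s)=F_i(sx^\pi)$ for $s\in[0,1]$. By (\ref{eq:frac}), $(\ee^s\varphi(s))'\ge\ee^s\,\U(\pi,g_i)$. Integrating and using $\varphi(0)\ge0$ gives $F_i(x^\pi)\ge(1-1/\ee)\,\U(\pi,g_i)$. Swap rounding of $x^\pi\in P(\I)$ gives $\U(\sigma,g_i)\ge F_i(x^\pi)$ for all $i$ at once. $\Box$

\medskip
The policy $\sigma_\pi$ only picks sequences that $\pi$ can pick, so (i) and (ii) also hold for prefix-closed constraints. We next show that none of the three bounds can be improved. The instances for $\epsilon=1$ come from \cite{BSZ} and \cite{AN}.

\begin{theorem}\label{thm:tight}
For every $\epsilon\in(0,1]$, the constants in Theorem~\ref{thm:gap}(i) and (iii) are best possible, and so is the constant in (ii) for every $\tau\in(0,1/2]$. This holds against all non-adaptive policies, already for one reward satisfying the assumptions of \cite{TY}.
\end{theorem}

\emph{Proof:} First let $\epsilon=1$ and $q=1-\tau$. We use a finite form of the example in \cite{BSZ}. The items are the binary strings of length less than $r$. Each has state $1$ with probability $\tau$ and state $0$ otherwise. A set is feasible if it is a chain in the prefix order. The \emph{label} of a string is obtained by deleting its trailing zeros, and a label of length $j$ has weight $q^j$. The reward $g$ is the total weight of the distinct labels of picked items in state $1$. This is a weighted coverage function on $E\times O$.

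A maximal chain splits into runs of equal label. A run of $l$ items starting at length $j$ earns $q^j-q^{j+l}$ in expectation. The sum telescopes, so every non-adaptive policy earns at most $1$.

Consider the policy that always picks the string of states observed so far. Each state $1$ earns it a new label. After $s$ observations, the current label has length $0$ with probability $q^s$, and length $j\in[s]$ with probability $\tau q^{s-j}$. Its expected weight is therefore $q^s(1+s\tau)$. The policy earns $\sum_{s<r}\tau q^s(1+s\tau)$, which tends to $2-\tau$ as $r\to\infty$. This settles (ii), and letting $\tau\to0$ settles (i).

For (iii), Section~3.1 of \cite{AN} gives stochastic coverage instances with a cardinality constraint. In them an adaptive policy covers a $1-o(1)$ fraction of the universe in expectation, and every fixed feasible set covers at most a $1-1/\ee+o(1)$ fraction.

For general $\epsilon$, start from either instance, with reward $g$. Add unconstrained items $s_1,\dots,s_N$, each in state $1$ with probability $\tau\in(0,1/2]$ and in state $0$ otherwise. Add also deterministic items $d_z$ for $z\in\{0,1\}^N$, of which at most one may be picked. A matroid constraint remains a matroid. Let $g$ ignore the new items. Set $f(X)=g(X)/\epsilon$ if, for some $z$, the set $X$ contains $d_z$ and all pairs $(s_j,z_j)$. Otherwise set $f(X)=\epsilon g(X)$. Then $f$ is monotone and $\epsilon$-nearly submodular on $2^{E\times O}$.

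An adaptive policy can read all $s_j$ and pick the matching $d_z$, which multiplies its old value by $1/\epsilon$. A fixed feasible set contains a match with probability at most $q^N$, independently of the old items. Its old value is therefore multiplied by at most $\epsilon+q^N/\epsilon$. Letting $N\to\infty$ gives the additional factor $\epsilon^2$. $\Box$

\section{Approximate Solution for Nearly Adaptive Submodular Reward Functions}\label{sec:alg}
The analysis in \cite{TY} first approximates the best non-adaptive policy and then pays for the adaptivity gap. Inequality (\ref{eq:frac}) lets us compare directly with the adaptive optimum. As in \cite{TY}, we use the multi-objective continuous greedy method of \cite{CVZ10}, which builds on \cite{CCPV}. We run it with the partial derivatives (\ref{eq:grad}), so that items already selected are also counted.

We assume value oracles for $g_1,\dots,g_m$ on partial realizations. For $\epsilon=1$ these are the rewards themselves. For fixed $\epsilon<1$, polynomially many queries to $f_i$ alone cannot give a constant ratio, even with deterministic states \cite{HS}.

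Let $P$ be a polytope with $P(\I)\subseteq P\subseteq[0,1]^E$ and a polynomial-time separation oracle. We say that $P$ has \emph{rounding loss} $\zeta\in[0,1]$ if a randomized polynomial-time procedure maps each $y\in P$ to a set $S\in\I$ with $\E\,G(S)\ge\zeta F(y)$ for all monotone submodular $G$ simultaneously. Define
\[
\OPT=\max_{\pi\text{ feasible}}\ \min_i\U(\pi,g_i),\qquad
M_i=\max_{e\in E}G_i(\{e\}),\qquad M=\min_iM_i.
\]
By (\ref{eq:near}), $\OPT\ge\epsilon\,\U(\pi^*,\F)$. Let $\sigma^0$ be the policy that draws $i\in[m]$ uniformly and picks one item attaining $M_i$. This policy shows that $\OPT\ge M/m$, and (\ref{eq:key}) with $Z=\emptyset$ shows that $\OPT\le nM$. We may therefore assume $M>0$.

Fix $\delta\in(0,1/8)$ and a target $\gamma>0$. Put $J=\{i:M_i\le m\gamma/\delta\}$ and $K=\lceil n^2m/\delta^2\rceil$. Rewards outside $J$ will be handled by $\sigma^0$. A \emph{run with target $\gamma$} starts at $y=0$ and performs $K$ steps. In each step it computes, for all $i\in J$, estimates satisfying
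\begin{equation}\label{eq:est}
|\tilde F_i-F_i(y)|\le\delta\gamma,\qquad\|w_i-\nabla F_i(y)\|_1\le\delta\gamma,
\end{equation}
and then solves the following linear program.
\begin{center}
\fbox{\begin{minipage}{0.72\textwidth}
\textbf{P.1} Find $v\in P$\\
\textbf{subject to:} $\tilde F_i+\langle v,w_i\rangle\ge(1-2\delta)\gamma$ for all $i\in J$.
\end{minipage}}
\end{center}
If \textbf{P.1} is infeasible, the run fails. Otherwise it replaces $y$ by $y+v/K$.

The estimates come from simulated states. Order the items, draw $R$ with independent marginals $y$, and draw virtual states $Y'$. Then
\[
\partial_eF_i(y)=\E\,\Delta_i(e\mid Y'_{R-e}),\qquad
F_i(y)=g_i(\emptyset)+\E\sum_{e\in R}\Delta_i\big(e\mid Y'_{\{a\in R:\,a<e\}}\big).
\]
Each value of $\Delta_i$ takes at most $|O|+1$ oracle calls. By adaptive submodularity it lies in $[0,M_i]$, and $M_i\le m\gamma/\delta$ for $i\in J$. By Hoeffding's inequality, $\mathrm{poly}(n,m,1/\delta,\log(1/\eta))$ samples give (\ref{eq:est}) with probability at least $1-\eta$.

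\begin{lemma}\label{lem:run}
Suppose (\ref{eq:est}) holds in every step. If $\gamma\le\OPT$, the run does not fail. If the run does not fail, it ends at a point $y\in P$ with $F_i(y)\ge(1-1/\ee)(1-5\delta)\gamma$ for all $i\in J$.
\end{lemma}

\emph{Proof:} Let $\pi$ attain $\OPT$. If $\gamma\le\OPT$, then (\ref{eq:frac}) and (\ref{eq:est}) show that $v=x^\pi$ solves \textbf{P.1} in every step.

For the second claim, (\ref{eq:est}) shows that any solution $v$ satisfies $F_i(y)+\langle v,\nabla F_i(y)\rangle\ge(1-4\delta)\gamma$. The second derivatives of $F_i$ are at most $M_i$ in absolute value, and $n^2M_i/K\le\delta\gamma$ for $i\in J$. With $\gamma'=(1-5\delta)\gamma$, Taylor's formula gives
\[
F_i(y+v/K)\ge F_i(y)+\frac{\langle v,\nabla F_i(y)\rangle}{K}-\frac{n^2M_i}{2K^2}
\ge F_i(y)+\frac{\gamma'-F_i(y)}{K}.
\]
After $K$ steps, $\gamma'-F_i(y)\le(1-1/K)^K\gamma'\le\gamma'/\ee$. The final $y$ is an average of $K$ points of $P$, so it lies in $P$. $\Box$

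\medskip
Our policy $\sigma^{\mathrm{CG}}$ performs a run for each target $\gamma=nM(1-\delta)^j$, $j\ge0$, that is at least $(1-\delta)M/m$. It keeps the point $y$ of the largest target whose run does not fail. With probability $1-\delta$ it picks the set obtained by rounding $y$, and with probability $\delta$ it follows $\sigma^0$. If all runs fail, it picks nothing. It never observes a true state.

\begin{theorem}\label{thm:alg}
The policy $\sigma^{\mathrm{CG}}$ is feasible and non-adaptive, runs in time polynomial in the input size and $1/\delta$, and satisfies
\[
\U(\sigma^{\mathrm{CG}},\F)\ge(1-8\delta)\,\epsilon^2(1-1/\ee)\,\zeta\;\U(\pi^*,\F).
\]
\end{theorem}

\emph{Proof:} There are polynomially many steps in total, and each instance of \textbf{P.1} can be solved by the ellipsoid method. Choose $\eta$ so that (\ref{eq:est}) holds in all steps with probability at least $1-\delta$, and condition on this event.

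Some target lies in $[(1-\delta)\OPT,\OPT]$. By Lemma~\ref{lem:run}, the target that is kept satisfies $\gamma\ge(1-\delta)\OPT$. For $i\in J$, the rounded set contributes at least $(1-\delta)\zeta(1-1/\ee)(1-5\delta)\gamma$ to the expected value of $g_i$. For $i\notin J$, the policy $\sigma^0$ contributes at least $\delta M_i/m>\gamma$.

Since $g_i\ge0$, removing the conditioning gives, for every $i$,
\[
\U(\sigma^{\mathrm{CG}},g_i)\ge(1-\delta)^3(1-5\delta)(1-1/\ee)\,\zeta\,\OPT
\ge(1-8\delta)(1-1/\ee)\,\zeta\,\OPT.
\]
The theorem follows from $f_i\ge\epsilon g_i$ and $\OPT\ge\epsilon\,\U(\pi^*,\F)$. $\Box$

\paragraph{Discussion on the value of $\zeta$}
For a matroid, swap rounding gives $\zeta=1$, and Theorem~\ref{thm:alg} is then optimal in two senses. By Theorem~\ref{thm:tight}, no non-adaptive policy has a better constant, whatever its running time. For $\epsilon=1$, no polynomial-time adaptive policy has a better constant unless $\mathrm{RP}=\mathrm{NP}$, because maximum coverage is a special case \cite{Feige}. Contention resolution schemes \cite{CVZ14} give a constant $\zeta$ for other constraints, such as intersections of a fixed number of matroids.

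For a knapsack constraint, non-adaptive policies cannot reach $1-1/\ee$, so $\zeta$ cannot simply be deleted. Take the instances of \cite{AN} used in Theorem~\ref{thm:tight}, with unit costs and with full coverage worth $1$. Add a free item that covers everything with probability $1/25$ and nothing otherwise. Add also an item that costs the whole budget and has additive value $a=\frac{24}{25}(1-1/\ee)$. Every feasible set earns at most $1/25+a+o(1)$. An adaptive policy tries the free item, takes the expensive item on success, and runs the old policy on failure. It earns $1+a/25-o(1)$. The limiting ratio is below $0.6316$, whereas $1-1/\ee>0.6321$.

\section{A Greedy Solution for $k$-Systems}\label{sec:greedy}
The family $\I$ is a \emph{$k$-system} if, for every $C\subseteq E$, the sizes of any two maximal feasible subsets of $C$ differ by a factor of at most $k$. An intersection of $k$ matroids is an example. Multiplying the classical greedy ratio \cite{FNW,CCPV} by the adaptivity gap would give only $1/(2k+2)$. Inequality (\ref{eq:key}) removes the factor $2$ here as well. In this section we assume value oracles for the expected rewards $G_i$ and a membership oracle for $\I$.

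The greedy algorithm for $G$ starts with $S_0=\emptyset$. While some $e\notin S_{j-1}$ has $S_{j-1}+e\in\I$, it forms $S_j$ by adding such an item with the largest $G(e\mid S_{j-1})$.

\begin{lemma}\label{lem:greedy}
Let $\I$ be a $k$-system, let $g$ be adaptive submodular, and let $S$ be the greedy set for $G$. Then $\U(\pi,g)\le(k+1)\,G(S)$ for every feasible policy $\pi$.
\end{lemma}

\emph{Proof:} We apply the counting argument of \cite{FNW,CCPV}, including the items of $S$ in the count. Let $S=S_r$, let $\rho_1\ge\dots\ge\rho_r\ge0$ be the greedy gains, and put $\rho_{r+1}=0$.

Fix $A\in\I$. For $e\in A$, let $j(e)\in[r]$ be the least $j$ such that $e\in S_j$ or $S_j+e\notin\I$. Then $e$ was a candidate in step $j(e)$, and $S_{j(e)-1}\subseteq S-e$. Hence $G(e\mid S-e)\le\rho_{j(e)}$.

Let $A_j=\{e\in A:j(e)\le j\}$. The set $S_j$ is a maximal feasible subset of $S_j\cup A_j$, and $A_j$ is feasible, so $|A_j|\le kj$. Therefore
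\[
\sum_{e\in A}G(e\mid S-e)\le\sum_{j=1}^r|A_j|(\rho_j-\rho_{j+1})\le k\sum_{j=1}^r\rho_j\le k\,G(S).
\]
Average this over $A=E(\pi,Y)$ and apply (\ref{eq:key}) with $Z=S$. $\Box$

\medskip
We pass to $m$ rewards by multiplicative weights, as Chen et al.\ \cite{CLSS} do for robust optimization. The step sizes follow Garg and K\"onemann \cite{GaK}.

\begin{theorem}\label{thm:ksys}
Let $\I$ be a $k$-system and $\delta\in(0,1)$. With $O(m\delta^{-2}\log(2m))$ greedy runs, one can compute a feasible non-adaptive policy $\sigma$ with
\[
\U(\sigma,\F)\ge\frac{(1-\delta)\,\epsilon^2}{k+1}\;\U(\pi^*,\F).
\]
\end{theorem}

\emph{Proof:} As before, assume $\OPT>0$. Put $\mu=\OPT/(k+1)$, $\kappa=1-\ee^{-\delta}$ and $L=\lceil2(1+\ln m)/\delta^2\rceil$. Maintain weights $\beta_S$ on feasible sets, initially zero, and write $z_i=\sum_S\beta_SG_i(S)$. While $I=\{i:z_i<L\}$ is non-empty, compute the greedy set $S$ for $\sum_{i\in I}\ee^{-\delta z_i}G_i$, and increase $\beta_S$ by $\theta=1/\max_{i\in I}G_i(S)$. Each round raises some $z_i$ with $i\in I$ by $1$, so there are at most $mL$ rounds.

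Non-negative combinations of adaptive submodular functions are adaptive submodular. So Lemma~\ref{lem:greedy}, applied to a policy attaining $\OPT$, gives
\[
\sum_{i\in I}\ee^{-\delta z_i}G_i(S)\ge\mu\sum_{i\in I}\ee^{-\delta z_i}.
\]
In particular $\theta$ is finite. Since $\ee^{-\delta a}\le1-\kappa a$ for $a\in[0,1]$, a round multiplies $\sum_{i\in I}\ee^{-\delta z_i}$ by at most $\ee^{-\kappa\theta\mu}$. Removing indices from $I$ only decreases this sum.

The sum starts at $m$. After the last update, before indices are removed, it is at least $\ee^{-\delta(L+1)}$. With $\Theta=\sum_S\beta_S$, we obtain
\[
\kappa\mu\Theta\le\ln m+\delta(L+1)\le\delta L(1+\delta/2).
\]
Let $\sigma$ pick $S$ with probability $\beta_S/\Theta$. Since $\kappa\ge\delta(1-\delta/2)$, every $i$ satisfies $\U(\sigma,g_i)\ge L/\Theta\ge(1-\delta)\mu$. The theorem follows from $f_i\ge\epsilon g_i$ and $\OPT\ge\epsilon\,\U(\pi^*,\F)$. $\Box$

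\section{Conclusion}
With independent states, adaptive submodularity alone bounds the adaptivity gap. For $\epsilon$-nearly adaptive submodular rewards, the gap is exactly $2/\epsilon^2$ in general and $\ee/((\ee-1)\epsilon^2)$ for matroids. Comparing directly with the adaptive optimum removes the factor $1/2$ from the approximation ratio of \cite{TY}, and gives the optimal ratio for matroids. The exact gap under a single knapsack constraint remains open. For $\epsilon=1$, we have shown that it is larger than $\ee/(\ee-1)$ and at most $2$.

\end{document}
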